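# On the Size of the Solutions of the Inverse Eigenvalue Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Inverse Eigenvalue Complementarity Problem asks for a real matrix of order $n$ whose complementary eigenvalues include a given finite set. An enumerative method for this problem bounds the entries of the matrix, heuristically, by $\delta$ times the largest modulus of the data, with $\delta\geq n$. We determine when such a bound is valid for unstructured real matrices. For $n\leq3$, the choice $\delta=n$ is valid for every solvable instance, and no smaller constant is. For each $n\geq4$, no constant is valid: there are solvable instances that converge to an explicit set of $2^n-2$ distinct integers, while the size of their smallest solution tends to infinity. The proof recovers the supports of the eigenvectors from the unlabelled eigenvalues of a generic matrix.

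**Keywords** Inverse Eigenvalue Problems · Complementarity Problems · A Priori Bounds · Global Optimization

**Mathematics Subject Classification** 15A29 · 65F18 · 90C26 · 90C33

## 1 Introduction

An inverse eigenvalue problem asks for a matrix with prescribed spectral data [1]. If the data are real eigenvalues and no structure is required, a diagonal matrix solves the problem, so there is always a solution no larger than the data.

The Eigenvalue Complementarity Problem (ECP) replaces the eigenvalue equation by sign and complementarity conditions [2]. A matrix can have many more complementary eigenvalues than rows. The maximum is nine in order three [3], where the extremal distributions among supports are classified in [4], and it is 23 in order four [5]. Bounds for these eigenvalues in terms of the entries are studied in [6].

The Inverse Eigenvalue Complementarity Problem (IECP) was posed by Gajardo and Seeger [7], who also developed Newton methods for it [8]. Brás, Júdice and Sherali [9] gave a globally convergent enumerative method, which needs bounds for the entries in terms of the eigenvalues. When at most $n(n+1)/2$ values are prescribed, a valid bound follows from [7]; see [9, formula (44)]. For larger sets, it is proposed in [9, Section 4.2] to use $\delta$ times the largest modulus of the data, with $\delta\geq n$. This choice is presented as a heuristic, and in one experiment of order four $\delta$ had to be raised from $n$ to $3n$. We know of no published result on its validity in that range.

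We ask for the smallest $\delta$ that never excludes all the solutions of a solvable instance. The answer is $1$, $2$ and $3$ in orders one, two and three, and no finite constant works in any higher order. From order four on, even bounds that depend continuously on the gaps between the prescribed values fail. The instances that show this are generic perturbations of a bordered version of the matrix $[2^{i+j}]$ of [10], which is a test matrix in [9].

In order three, we add quantitative estimates to the sign arguments of Adly [4]. In higher orders, the difficulty is that the data do not say which principal submatrix each value belongs to. If they did, they would give principal minors by a simple induction (as in [11]), and the recovery of a matrix from its principal minors is classical [12]. We prove that, for our instances, this assignment is forced. The plan of comparing the varieties of two assignments through a generic point is borrowed from unlabelled distance geometry [13,14], although the varieties here require different arguments.

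Section 2 states the main theorem. Sections 3 and 4 prove it for $n\leq3$ and for $n\geq4$, respectively. Section 5 draws the consequences for the enumerative method, and Section 6 lists some open questions.

## 2 The Optimal Bound for the Entries

A real number $\lambda$ is a complementary eigenvalue of $A\in\mathbb R^{n\times n}$ if the system

$$\text{ECP:}\qquad w=Ax-\lambda x,\quad x\geq0,\quad w\geq0,\quad \langle x,w\rangle=0$$

has a solution with $x\neq0$. Let $\sigma(A)$ be the set of these numbers. We write $\mathbb N_n=\{1,\dots,n\}$, denote by $A_I$ the principal submatrix on $I\subseteq\mathbb N_n$, and identify scalars with multiples of the identity. Taking $I$ to be the support of $x$, we see that $\lambda\in\sigma(A)$ if and only if, for some nonempty $I$ and some $x_I$,

$$A_Ix_I=\lambda x_I,\qquad x_I>0,\qquad \sum_{j\in I}a_{ij}x_j\geq0\quad(i\notin I).\tag{1}$$

The sums in (1) are called slacks.

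Given a finite nonempty set $\Lambda\subset\mathbb R$, a solution of the IECP is a matrix $A\in\mathbb R^{n\times n}$ with $\Lambda\subseteq\sigma(A)$. The solutions form a closed set. For solvable $\Lambda$, define

$$\theta_n(\Lambda):=\min\Big\{\max_{i,j}|a_{ij}|:\Lambda\subseteq\sigma(A)\Big\},\qquad \delta_n:=\sup\{\theta_n(\Lambda):\Lambda\subset[-1,1]\text{ solvable}\}.$$

Since $\sigma(aA+b)=a\sigma(A)+b$ for $a>0$, the number $\delta_n$ is the best constant in $\theta_n(\Lambda)\leq\delta\max_{\lambda\in\Lambda}|\lambda|$.

**Theorem 2.1**

(i) *For $n=1,2,3$, we have $\delta_n=n$.*

(ii) *Let $n\geq4$, put $W(I):=\sum_{i\in I}4^i$, and let*

$$\Lambda^*:=\{W(I),\,2W(I):\emptyset\neq I\subseteq\mathbb N_{n-1}\}.$$

*There are solvable sets $\Lambda^s$ of $2^n-2$ elements that converge elementwise to $\Lambda^*$ and satisfy $\theta_n(\Lambda^s)\to\infty$. In particular, $\delta_n=\infty$.*

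The $2^n-2$ integers that define $\Lambda^*$ are distinct, as their expansions in base four show.

We use the following standard facts. If $A$ has non-negative off-diagonal entries, its largest real eigenvalue is called its Perron root. No other eigenvalue has a positive eigenvector, and the Perron root is at most $\gamma$ whenever $Ax\leq\gamma x$ for some $x>0$. If the off-diagonal entries are positive, then the Perron root of each $A_I$ satisfies (1).

Conditions (1) are preserved by positive diagonal similarity. We can therefore use a classical scaling result (see [15]).

**Lemma 2.1** *Let $\theta>0$, and suppose that $|a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ri_1}|\leq\theta^r$ for all $r\geq1$ and all distinct $i_1,\dots,i_r$. Then, for some positive diagonal $D$, all entries of $D^{-1}AD$ have modulus at most $\theta$.*

*Proof:* Give the arc $(i,j)$ the weight $|a_{ij}|/\theta$. Let $D_{ii}$ be the largest product of weights along a walk starting at $i$, where the empty walk has product $1$. This is finite by hypothesis, and $|a_{ij}|D_{jj}\leq\theta D_{ii}$. □

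## 3 Matrices of Order at Most Three

### 3.1 Supports and Signs

Let $A$ solve the IECP for $\Lambda$. Attach each $\lambda\in\Lambda$ to one set $I$ satisfying (1), and let $p_I\leq|I|$ be the number of values attached to $I$. Put

$$d_i=a_{ii},\qquad c_{ij}=a_{ij}a_{ji},\qquad \tau=a_{12}a_{23}a_{31},\qquad \tau'=a_{13}a_{32}a_{21}.$$

For $n=3$, the characteristic polynomials $\chi_{ij}(\lambda)=(\lambda-d_i)(\lambda-d_j)-c_{ij}$ of $A_{\{i,j\}}$ and $\chi$ of $A$ satisfy

$$\chi(\lambda)=(\lambda-d_3)\chi_{12}(\lambda)-c_{13}(\lambda-d_2)-c_{23}(\lambda-d_1)-\tau-\tau',\qquad \tau\tau'=c_{12}c_{13}c_{23}.\tag{2}$$

We record four consequences of (1). The sign rules in (F1)–(F3) and the identities in (F4) also appear in [4, Section 3].

**(F1)** If $p_i=1$, then $d_i\in\Lambda$ and column $i$ is non-negative off the diagonal. A value attached to $\{i,j\}$ is then at least $d_j$. If all $p_i=1$, then all $p_I\leq1$.

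**(F2)** Suppose that $\alpha<\alpha'$ are both attached to $\{i,j\}$. Then $\alpha-d_i$ and $\alpha'-d_i$ have the sign of $a_{ij}$, and $d_i+d_j=\alpha+\alpha'$. Hence, for one ordering of the pair, which we denote by an arrow $i\to j$,

$$a_{ij}<0<a_{ji},\qquad d_j<\alpha<\alpha'<d_i,\qquad c_{ij}=-(d_i-\alpha)(d_i-\alpha'),\qquad p_j=0.$$

If moreover $\Lambda\subset[-1,1]$ and $d_i\leq1$, then $d_j\geq-2-d_i\geq-3$ and $-4\leq c_{ij}<0$, and both values are within distance $2$ of $d_i$ and of $d_j$.

**(F3)** Let $\{i,j,l\}=\mathbb N_3$, let $a_{ij}<0$, and let $\nu$ be attached to $\{j,l\}$. From $a_{il}x_l\geq|a_{ij}|x_j$ and $a_{jl}x_l=(\nu-d_j)x_j$, we get

$$a_{il}>0,\qquad |a_{ij}a_{jl}a_{li}|\leq|c_{il}|\,|\nu-d_j|.$$

In particular, any value attached to $\{i,l\}$ exceeds $d_i$.

**(F4)** If $a_{13},a_{23}<0$, scale so that both equal $-1$, and put $r_1=d_1-a_{21}$ and $r_2=d_2-a_{12}$. The slack condition says that a value attached to $\{i,3\}$ is at least $r_i$. The difference of the first two rows of $\lambda-A$ is $(\lambda-r_1,\,r_2-\lambda,\,0)$, so that

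$$\chi(r_1)=(r_1-r_2)\chi_{13}(r_1),\qquad \chi(r_2)=(r_2-r_1)\chi_{23}(r_2).\tag{3}$$

**Lemma 3.1** *We have $\delta_1=1$ and $\delta_2=2$.*

*Proof:* The first claim is clear. For $n=2$, (F1) and (F2) give $|\Lambda|\leq3$. Three values $a<b<c$ are realized by the symmetric matrix with diagonal $(a,b)$ and off-diagonal entry $\sqrt{(c-a)(c-b)}$, so $\delta_2\leq2$. Conversely, in any solution, either $a,b$ are the diagonal entries and $c$ is an eigenvalue, or $a,b$ are the eigenvalues and $c$ is a diagonal entry. In both cases $|c_{12}|=(c-a)(c-b)$, which can be arbitrarily close to $4$. □

Now let $n=3$. One configuration will occur several times:

$$1\to2,\qquad p_1=p_{13}=1,\qquad p_{23}\geq1,\qquad\text{and either }p_3=1\text{ or }2\to3.\tag{4}$$

**Lemma 3.2** *Suppose that $|\Lambda|\geq8$ and that no two arrows end at the same index. Then at most six values are attached to proper subsets of $\mathbb N_3$. If there are six, then (4) holds after relabelling.*

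*Proof:* By (F1), at most two of the $p_i$ equal $1$. Without arrows, the count is therefore at most five. With the single arrow $1\to2$, it is at most six, and equality gives (4). If $1\to2$ and $1\to3$, then $p_2=p_3=0$, and $p_{23}=0$ by (F3), so the count is at most five. If $1\to2\to3$, then $p_2=p_3=0$, the count is at most six, and equality gives (4). Among three arrows, two would end at the index with the smallest $d_i$. □

### 3.2 The Upper Bound in Order Three

**Lemma 3.3** *Any seven numbers $\lambda_1<\dots<\lambda_7$ have a solution satisfying (4) and $p_{123}=1$.*

*Proof:* Set $d_1=\lambda_3$, $d_2=\lambda_1+\lambda_2-\lambda_3$, $d_3=\lambda_4$, and

$$c_{12}=-(d_1-\lambda_1)(d_1-\lambda_2),\quad c_{13}=(\lambda_5-d_1)(\lambda_5-d_3),\quad c_{23}=(\lambda_6-d_2)(\lambda_6-d_3).$$

Take $a_{12}<0$ and all other off-diagonal entries positive. The number $\tau<0$ is still free and $\tau\tau'<0$ is fixed, so $\tau+\tau'$ can take any real value. Choose it so that $\chi(\lambda_7)=0$.

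Conditions (1) hold by inspection for $\lambda_1,\lambda_2$ on $\{1,2\}$, for $\lambda_3$ on $\{1\}$, for $\lambda_4$ on $\{3\}$, and for $\lambda_5$ on $\{1,3\}$. The Perron root of $A_{\{2,3\}}$ is $\lambda_6$, so $\lambda_7-A_{\{2,3\}}$ has a positive inverse. Hence $\lambda_7$ has a positive eigenvector.

It remains to check the slack of $\lambda_6$ on $\{2,3\}$. Let $\nu<d_3$ be the other root of $\chi_{23}$. The Schur complement formula gives

$$\frac{\chi(\lambda)}{\chi_{23}(\lambda)}=\lambda-d_1-\frac{r}{\lambda-\lambda_6}-\frac{r'}{\lambda-\nu},\qquad r+r'=c_{12}+c_{13}.$$

Here $r$ is a positive multiple of the slack, because $a_{21}$, $a_{31}$ and the left Perron vector are positive. At $\lambda=\lambda_7$, we obtain

$$r\,\frac{\lambda_6-\nu}{\lambda_7-\lambda_6}=(\lambda_7-d_1)(\lambda_7-\nu)-c_{13}-c_{12}>0.\qquad\square$$

**Lemma 3.4** *Let $\Lambda\subset[-1,1]$. Suppose that $|\Lambda|\geq8$, or that (4) holds with $p_{123}\geq1$. Then $-3\leq d_i\leq1$, $|c_{ij}|\leq9$ and $|\tau|,|\tau'|\leq27$.*

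*Proof:* By Lemma 3.2, the following three cases are exhaustive up to relabelling.

*Case 1: $1\to3$ and $2\to3$.* Let $\alpha<\alpha'$ and $\beta<\beta'$ be the roots of $\chi_{13}$ and $\chi_{23}$, where we may assume $\alpha>\beta$. By (F3), $a_{12},a_{21}>0$, so $p_{12}\leq1$. In the notation of (F4), we have $r_1\leq\alpha$ and $r_2\leq\beta$, whence $\chi_{13}(r_1),\chi_{23}(r_2)\geq0$. By (3), $\chi$ has a root $\xi$ in the closed interval between $r_1$ and $r_2$.

As in [4, Lemma 3.7], $\xi$ is not attached to $\mathbb N_3$. Indeed, a positive eigenvector would satisfy $(\xi-r_1)x_1=(\xi-r_2)x_2$, which forces $\xi=r_1=r_2$. The third row would then read $\chi_{13}(\xi)x_1+\chi_{23}(\xi)x_2=0$. So $\chi_{13}(\xi)=0$, and $\xi$ is already attached to $\{1,3\}$.

Thus $p_{123}\leq2$, and either $p_{12}=1$, or $p_1=p_2=1$ and $p_{123}=2$. In both situations $d_1,d_2\in[-1,1]$, and (F2) bounds $d_3$, $c_{13}$ and $c_{23}$. If $p_{12}=1$, then $0<c_{12}\leq4$.

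Suppose that $p_{123}=2$, with values $\gamma_1<\gamma_2$. Subtracting $\alpha'-d_3$ times the first row of $\alpha'-A$ from the third gives

$$\chi(\alpha')=-(\alpha'-r_1)\big[(\alpha'-d_3)a_{12}-a_{32}\big].$$

This is negative, since $a_{32}=(d_2-\beta)(\beta-d_3)$ and $a_{12}\geq d_2-\beta$. As $\xi<\alpha'$, it follows that

$$\gamma_1<\alpha'<\gamma_2.\tag{5}$$

Let $Q(\lambda)=(\lambda-d_2)(\lambda-\alpha)$. The polynomial $(\lambda-\alpha')Q(\lambda)-\chi(\lambda)$ is affine with slope $c_{12}+c_{23}$, so

$$c_{12}+c_{23}=\frac{(\gamma_2-\alpha')Q(\gamma_2)+(\alpha'-\gamma_1)Q(\gamma_1)}{\gamma_2-\gamma_1}.\tag{6}$$

By (5), the right side is an average of two numbers not exceeding $4$. Hence $0<c_{12}\leq8$ in both situations, and (F2) and (F3) give $|\tau|,|\tau'|\leq16$.

*Case 2: (4) holds and $p_{123}\geq1$.* Let $\mu,\nu,\gamma$ be attached to $\{1,3\}$, $\{2,3\}$ and $\mathbb N_3$. By (F1) and (F2), $d_1\in[-1,1]$ and $d_2,d_3\in[-2-d_1,1]$. Also $|c_{12}|\leq4$, $|c_{23}|\leq8$, and $a_{13}>0$ by (F3). Therefore

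$$0\leq c_{13}=(\mu-d_1)(\mu-d_3)\leq(1-d_1)(3+d_1)\leq4.$$

By (F3), $|\tau|\leq c_{13}|\nu-d_2|\leq16$, and also $|\tau'|\leq8$ if $a_{32}<0$. Suppose that $a_{32}\geq0$. Then (2) gives

$$0\leq\tau'=(\gamma-d_3)\chi_{12}(\gamma)-c_{13}(\gamma-d_2)-c_{23}(\gamma-d_1)-\tau.$$

If $2\to3$, then $\tau\geq0$ and the first term is at most $16$. The two middle terms are each at most $8$, and they are not both positive, since $d_2<d_1$. So $\tau'\leq24$.

If $p_3=1$, then rows 2 and 3 are non-negative off the diagonal, which gives $\gamma\geq\nu\geq d_2$. Hence $-\tau\leq c_{13}(\gamma-d_2)$, and $\tau'\leq8+16=24$.

*Case 3: $|\Lambda|\geq8$, $p_{123}=3$, and no two arrows end at the same index.* At least five values are attached to proper subsets. After relabelling, we are in one of the following situations.

- (a) $1\to2$, and either $1\to3$ or $2\to3$. Then $p_1=1$, or else $2\to3$ and $p_{13}=1$. So $d_1\leq1$, and (F2) gives $d_2,d_3\in[-3,1]$.
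- (b) The only arrow is $1\to2$, and $p_{23}=0$. Then $p_1=p_3=p_{13}=1$, so $d_1,d_3\in[-1,1]$ and $0\leq c_{13}\leq4$.
- (c) The only arrow is $1\to2$, and $p_{23}=1$. Then $a_{13}>0$, and at least two of $p_1,p_3,p_{13}$ equal $1$. By (F1) and (F3), $d_1,d_3\leq1$, and $\chi_{13},\chi_{23}$ have real roots.
- (d) There is no arrow. Then $p_1=p_2=1$ and all $p_{ij}=1$. Again $d_3\leq1$, and $\chi_{13},\chi_{23}$ have real roots.

In all four, $d_1,d_2\in[-3,1]$ and $\chi_{12}$ has real roots $\alpha\leq\alpha'$. The root $\alpha'$ is attached to $\{1,2\}$ and is within distance $2$ of $d_1$ and $d_2$, so $|c_{12}|\leq4$. The eigenvalues $\gamma_1,\gamma_2,\gamma_3\in\Lambda$ of $A$ satisfy

$$\sum_r\gamma_r=\alpha+\alpha'+d_3,\qquad \sum_r\gamma_r^2=\alpha^2+\alpha'^2+d_3^2+2(c_{13}+c_{23}).\tag{7}$$

We first show that $d_3\geq-3$ in (c) and (d). Otherwise (7) gives $\gamma_r<\alpha$ for all $r$. The third column of $\operatorname{adj}(\lambda-A)$ is $(q_1,q_2,\chi_{12})^T$, where

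$$q_1=a_{13}(\lambda-d_2)+a_{12}a_{23},\qquad q_2=a_{23}(\lambda-d_1)+a_{21}a_{13}.$$

At $\gamma_r$, this column is a multiple of a positive eigenvector and $\chi_{12}(\gamma_r)>0$, so $q_1,q_2>0$. At $\alpha'$, (1) gives $(\alpha'-A)x=-w_3e_3$ with $x_1,x_2>0$ and $w_3\geq0$. Multiplying by the adjugate and using $\chi(\alpha')>0$, we find $q_1,q_2<0$. Hence the slopes $a_{13}$ and $a_{23}$ are negative, which is impossible in (c).

In (d), the scaling of (F4) gives $q_1=r_2-\lambda$ and $q_2=r_1-\lambda$. So $r_1,r_2$ exceed every $\gamma_r$, and $\chi(r_1),\chi(r_2)>0$. By (3) and symmetry, we may assume that $r_1>r_2$, and then $\chi_{13}(r_1)>0$. One root of $\chi_{13}$ is at least $r_1$, so both exceed $r_1>-1$. This gives $d_3>-2-d_1\geq-3$, a contradiction.

Next, $|c_{13}|,|c_{23}|\leq11/2$. Indeed, (7) gives $c_{13}+c_{23}\leq3/2$. In (a), this sum is at least $-11/2$ and one summand lies in $[-4,0]$. In (b), it is at least $-3/2$ and $c_{13}\in[0,4]$. In (c) and (d), the reality of the roots gives $c_{i3}\geq-(d_i-d_3)^2/4\geq-4$.

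Finally, put $u=c_{13}(\alpha'-d_2)$ and $v=c_{23}(\alpha'-d_1)$. By (2), $\tau$ and $\tau'$ are the roots of

$$(X+u)(X+v)=-\chi(\alpha')X.$$

Here $|u|,|v|\leq11$ and $|\chi(\alpha')|\leq8$. Since $(|X|-11)^2>8|X|$ for $|X|\geq27$, we conclude that $|\tau|,|\tau'|<27$. □

A set of fewer than seven values can be enlarged within $[-1,1]$. Hence Lemmas 2.1, 3.3 and 3.4 prove that $\delta_3\leq3$.

### 3.3 Sharpness in Order Three

**Lemma 3.5** *We have $\delta_3\geq3$.*

*Proof:* For large $T$, consider the matrix

$$\begin{pmatrix}T+7&1+8/T&-T-7-12/T\\ T&1&1-T\\ T&1&-T\end{pmatrix}.$$

Its characteristic polynomial is $\lambda^3-8\lambda^2+10\lambda-1$. This is irreducible over $\mathbb Q$, with roots $g_1,g_2,g_3$ in $(0,1)$, $(1,2)$ and $(6,7)$. The following nine values satisfy (1).

| Support | Values | Eigenvector |
|---|---|---|
| $\{1\}$ | $T+7$ | $1$ |
| $\{2\}$ | $1$ | $1$ |
| $\{1,2\}$ | $T+8+o(1)$ | Perron vector |
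| $\{1,3\}$ | $3,\ 4$ | $(1+\lambda/T,\ 1)$ |
| $\{2,3\}$ | $(1+o(1))/T$ | $(T+\lambda,\ 1)$ |
| $\mathbb N_3$ | $g_1,g_2,g_3$ | $(1+O(1/T),\ 1+1/\lambda,\ 1)$ |

Let $\Lambda_T$ be the set of these values. Seven of them lie in $(0,7)$ and are called small; the other two are large. We claim that, for large $T$, every solution for $\Lambda_T$ has a diagonal entry at most $7-T$. The lemma then follows by applying the map $\lambda\mapsto2\lambda/(T+9)-1$.

Suppose that the claim fails along a sequence $T\to\infty$, on which we may take the attachments to be constant. The notation now refers to these solutions. If an arrow $i\to j$ carries two small values, then $d_i$ is not large, since $d_j$ is their sum minus $d_i$.

Suppose first that no two arrows end at the same index. By Lemma 3.2, (4) holds and $p_{123}=3$. Let $\mu$ be attached to $\{1,3\}$. Since $\alpha<\alpha'<d_1<\mu$, the roots $\alpha,\alpha'$ of $\chi_{12}$ are small, and hence so is $d_1$. If $2\to3$, the values on $\{2,3\}$ are below $d_2$ and hence small. If $p_3=1$, then $d_3$ is small, because otherwise $d_3$, $\mu$ and, by (7), some $\gamma_r$ would all be large. In either case the diagonal is bounded, so the $\gamma_r$ are small. The two large values must then be attached to $\{1,3\}$ and $\{2,3\}$. Thus $c_{13},c_{23}\to+\infty$, contradicting (7).

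Otherwise we are in Case 1 of Lemma 3.4, with $p_1=p_2=p_{12}=1$ and $p_{123}=2$. The bound $p_{123}\leq2$ and formulas (5) and (6) did not use $\Lambda\subset[-1,1]$. Let $\rho$ be attached to $\{1,2\}$. As before, $\alpha,\alpha',\beta,\beta',d_1,d_2$ are small, and so is $\gamma_1$ by (5). Hence $\rho$ and $\gamma_2$ are large, and $\rho-\gamma_2\to\pm1$. By (6),

$$(\rho-d_1)(\rho-d_2)=c_{12}=\gamma_2^2+\gamma_2(\gamma_1-d_1-d_2-d_3)+O(1).$$

It follows that $\gamma_1-d_3\to\pm2$. In the limit,

$$\gamma_1+d_1-\alpha-\alpha'=\gamma_1+d_2-\beta-\beta'=\pm2,$$

where the seven symbols stand for $0,1,3,4,g_1,g_2,g_3$ in some order. At least one of these two relations involves some $g_i$. However, the Galois group of the cubic contains a 3-cycle, so a rational combination of $g_1,g_2,g_3$ is rational only if its three coefficients are equal. Neither relation has three equal nonzero coefficients, which is a contradiction. □

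This completes the proof of Theorem 2.1(i).

## 4 Matrices of Order at Least Four

In this section $n\geq4$ and $m=n-1$. Let $\mathcal S$ be the family of nonempty subsets of $\mathbb N_n$ other than $\{n\}$. Its members are called labels. They are the inner labels $I$ and the outer labels $I^+:=I\cup\{n\}$, where $\emptyset\neq I\subseteq\mathbb N_m$. A complex matrix is generic if its entries are algebraically independent over $\mathbb Q$.

**Theorem 4.1** *Let $A$ be a generic matrix of order $n\geq4$, and let $\lambda_k$ be an eigenvalue of $A_k$ for each $k\in\mathcal S$. Let $B\in\mathbb C^{n\times n}$, and suppose that each $\lambda_k$ is an eigenvalue of a principal submatrix $B_{J(k)}$. Then there is a permutation $\pi$ of $\mathbb N_n$ such that $J(k)=\pi(k)$ for all $k\in\mathcal S$.*

We prove this in Sections 4.1–4.3 and deduce Theorem 2.1(ii) in Section 4.4.

### 4.1 Varieties of Eigenvalues

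Let $E$ be the algebraic set of pairs consisting of a complex matrix $X$ and, for each nonempty $I$, an ordered list of the eigenvalues of $X_I$.

**Lemma 4.1** *In every order, $E$ is irreducible. Consequently, for generic $X$, the Galois group over $\mathbb Q(X)$ of all these eigenvalues is the full product of the symmetric groups of the lists.*

*Proof:* Over the matrices for which every $X_I$ has simple eigenvalues, $E$ is an unramified covering. This part is dense in $E$, by continuity of eigenvalues. It suffices to show that its monodromy group is the full product.

Start from a diagonal matrix with algebraically independent diagonal entries $d_i$. Fix $H$ with $|H|\geq2$, and insert entries with product $\zeta$ along one directed cycle through $H$. If $I\not\supseteq H$, the characteristic polynomial of $X_I$ does not change. That of $X_H$ becomes $\prod_{i\in H}(\lambda-d_i)-\zeta$. This polynomial is irreducible in $(\lambda,\zeta)$, and the product has simple critical points with distinct critical values. So loops in $\zeta$ induce a transitive group generated by transpositions, which is the symmetric group. Thus any permutation of the list of $H$ can be realized while fixing the lists of all $I\not\supseteq H$. Downward induction on $|H|$ gives the full product. □

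In particular, distinct principal submatrices of a generic matrix have disjoint spectra. Also, the $\lambda_k$ of Theorem 4.1 are linearly independent over $\mathbb Q$, since each $\lambda_k$ with $|k|\geq2$ can be conjugated while the others stay fixed.

For the map $J$ of Theorem 4.1, consider the vectors $z\in\mathbb C^{\mathcal S}$ obtained from an arbitrary matrix $X$ by taking $z_k$ from the list of $X_{J(k)}$, with different labels using different positions. Let $V_J$ be the closure of this set. The set is a coordinate projection of $E$, so its Euclidean and Zariski closures agree, and $V_J$ is irreducible and defined over $\mathbb Q$. Invariance under diagonal similarity gives

$$\dim V_J\leq\kappa:=n^2-n+1.$$

Let $V$ be the variety obtained in the same way from the identity map.

### 4.2 Test Points

Let $M$ be the leading $m\times m$ block of $A$, and let $t$ be transcendental over $\mathbb Q(M)$. Write $\chi_I$ for the characteristic polynomial of $M_I$. The block diagonal matrix $\operatorname{diag}(M,t)$ shows that $V$ contains every $z$ with

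$$z_I=\lambda_I,\qquad z_{I^+}\in\{t\}\cup\operatorname{spec}M_I\qquad(\emptyset\neq I\subseteq\mathbb N_m).\tag{8}$$

Two kinds of such points will be used. The point $z^0$ has $z^0_{\mathbb N_n}=\lambda_{\mathbb N_m}$, and its other outer coordinates equal $t$. For $j\in\mathbb N_m$, the point $z^j$ has $z^j_{\{j,n\}}=t$, and $z^j_{I^+}=\lambda_I$ for all $I\neq\{j\}$.

**Lemma 4.2** *Let $\emptyset\neq K\subseteq\mathbb N_m$, and suppose that either*

(a) *$z=z^0$, or*

(b) *$K=\{i\}$ and $z=z^j$ with $j\neq i$.*

*Let $X^s$ be matrices of order $n$ such that, for each label $k\neq K^+$, some eigenvalue of $X^s_k$ tends to $z_k$. Then $x^s_{nn}\to t$, and the characteristic polynomial of $X^s_{K^+}$ tends to $(\lambda-t)\chi_K(\lambda)$.*

*In particular, if a point of $V$ agrees with $z$ outside the coordinate $K^+$, then that coordinate lies in $\{t\}\cup\operatorname{spec}M_K$.*

*Proof:* We may pass to subsequences. In (b), we may also delete indices and relabel, so that $m=3$, $K=\{1\}$ and $j=3$.

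One eigenvalue of a matrix, together with its proper principal minors, determines its determinant polynomially. By induction, the principal minors of the leading block of $X^s$ tend to those of $M$. After a diagonal similarity, $x^s_{1q}=m_{1q}$ for $2\leq q\leq m$, and then $x^s_{q1}$ converges. The products $x^s_{1q}x^s_{qr}x^s_{r1}$ and $x^s_{1r}x^s_{rq}x^s_{q1}$ have a convergent sum and product, so they are bounded. We may therefore assume that the leading blocks converge to a matrix $M'$ with the same first row and principal minors as $M$. The entries of both matrices are algebraic over these common data. Hence the entries of $M'$ and $t$ are algebraically independent, and we rename $M'$ as $M$. Put $F=\mathbb Q(M,t)$.

Let $Z^s$ be the $m\times m$ matrix with entries $x^s_{qn}x^s_{nr}$. After division by its norm, the triple $(1,x^s_{nn},Z^s)$ tends to some $(h,a,Z)\neq0$, with $Z=uv^T$. Expansion of the bordered determinants gives

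$$(hz_{I^+}-a)\chi_I(z_{I^+})=v_I^T\operatorname{adj}(z_{I^+}-M_I)\,u_I\qquad(I\neq K).\tag{9}$$

It suffices to prove that $Z=0$. Then an equation with $z_{I^+}=t$ gives $a=ht$, so $h\neq0$, $x^s_{nn}\to t$ and $Z^s\to0$.

Let $x^I,y^I$ be right and left eigenvectors of $M_I$ for $\lambda_I$, with entries in $F(\lambda_I)$ and padded with zeros. When $z_{I^+}=\lambda_I$, equation (9) reads

$$(v^Tx^I)(u^Ty^I)=0.\tag{10}$$

The Galois conjugates of $y^I$ form a basis of $\mathbb C^I$, and so do those of $x^I$. In particular, both vectors have support exactly $I$.

*Case (b).* Equation (10) holds for the five sets $\{2\}$, $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\mathbb N_3$. By symmetry, we may assume that $u^Ty^I=0$ for three of them. Suppose that $u\neq0$. Any two of these three conditions determine $u$ up to a scalar, over the field generated by $F$ and the two corresponding eigenvalues. By Lemma 4.1, the third eigenvalue can be conjugated freely over that field, so $u_I=0$ for the third set $I$. This applies to each of the three sets. Any three of the five sets cover $\mathbb N_3$, so $u=0$ after all.

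*Case (a).* Put $R=t-M$, which is generic, and $b=ht-a$. We show first that, if $Z\neq0$, then $|K|\leq2$ and $Z$ is a scalar multiple of a matrix over $F$.

Let $b\neq0$. Since $Z$ has rank at most one, (9) says that the principal minors of $R-Z/b$ of orders one and two vanish, except possibly the one on $K$. Hence $Z/b$ agrees with $R$ in at least $m(m+1)/2\geq2m$ positions if $|K|\geq3$, and in at least $2m-1$ positions if $|K|\leq2$. Regard these positions as the edges of a bipartite graph on the $m$ rows and $m$ columns. A cycle would give a monomial relation among the entries of $R$, so the graph is a forest. Therefore $|K|\leq2$ and the graph is a spanning tree. The entries on this tree determine $Z/b$ rationally.

Let $b=0$. The equations for $|I|\leq2$ are

$$Z_{qq}=0\quad(\{q\}\neq K),\qquad R_{rr}Z_{qq}+R_{qq}Z_{rr}=R_{qr}Z_{rq}+R_{rq}Z_{qr}\quad(\{q,r\}\neq K).$$

Since $Z_{qr}Z_{rq}=Z_{qq}Z_{rr}$, both $Z_{qr}$ and $Z_{rq}$ vanish unless $K\subseteq\{q,r\}$. So $Z=0$ if $|K|\geq3$, and $Z$ has at most one nonzero entry if $|K|=2$. If $K=\{q\}$, the rank condition confines $Z$ to row $q$ or to column $q$. The equations then express $Z$ as $Z_{qq}$ times a matrix over $F$.

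Thus, if $Z\neq0$, then $K\neq\mathbb N_m$, and $u,v$ are multiples of nonzero vectors over $F$. Conjugating the vanishing factor of (10) for $I=\mathbb N_m$ shows that $u$ or $v$ annihilates a basis of $\mathbb C^m$. This is a contradiction. □

### 4.3 Recovering the Supports

*Proof of Theorem 4.1:* Write $\boldsymbol\lambda=(\lambda_k)_{k\in\mathcal S}$. By Lemma 4.1, it is a generic point of $V$, that is, every rational polynomial that vanishes at $\boldsymbol\lambda$ vanishes on $V$.

*Step 1: $V_J=V$.* Define $\widehat V\subseteq V\times\mathbb C$ in the same way as $V$, with $x_{nn}$ as an extra coordinate. The point $(\boldsymbol\lambda,a_{nn})$ determines all principal minors of $A$. The $\kappa$ algebraically independent numbers $a_{ii}$, $a_{1q}a_{q1}$ and $a_{1q}a_{qr}a_{r1}$ (with $q,r>1$ distinct) are algebraic over these minors. So $\dim\widehat V=\kappa$. If $\dim V<\kappa$, then $\widehat V=V\times\mathbb C$ contains $(z^0,t+1)$, contrary to Lemma 4.2(a). Hence $\dim V=\kappa$. Since $\boldsymbol\lambda\in V_J$, we have $V\subseteq V_J$, and the dimension bound gives equality.

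*Step 2: centres.* Let $I$ be an inner label with $|I|\geq2$, and let $F_I=\mathbb Q(\lambda_k:k\neq I)$. We claim that $\lambda_I$ is algebraic over $F_I$. Otherwise $V$ is invariant under translations of the coordinate $I$, and some automorphism of $\mathbb C$ fixes $F_I$ and sends $\lambda_I$ to $\lambda_I+1$. Let $M''$ be the image of $M$. The matrix $\operatorname{diag}(M'',t)$ gives a point of $V$ with $z_I=z_{I^+}=\lambda_I+1$ that agrees with $z^0$ elsewhere. Translating $z_I$ back and applying Lemma 4.2(a), we get $\lambda_I+1\in\operatorname{spec}M_I$. This is impossible, since two roots of an irreducible polynomial cannot differ by $1$.

Call the mean of the conjugates of $\lambda_I$ over $F_I$ the *centre* of $I$. Taking the mean of the conjugates is an $F_I$-linear operation on the algebraic closure of $F_I$. Replacing $\lambda_I$ by another eigenvalue of $A_I$ keeps the point in $V$, so all eigenvalues of $A_I$ are conjugate over $F_I$. Their sum is $\sum_{i\in I}\lambda_{\{i\}}\in F_I$. Therefore

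$$\text{centre of }I=\frac1{|I|}\sum_{i\in I}\lambda_{\{i\}}.\tag{11}$$

The same argument applies to $B$. If no other label has the image $J(I)$, if $|J(I)|\geq2$, and if every singleton of $J(I)$ is in the image of $J$, then

$$\text{centre of }I=\frac1{|J(I)|}\sum_{j\in J(I)}b_{jj}.\tag{12}$$

*Step 3: two properties of $V$.* Let $I$ be as in Step 2.

**(P1)** Suppose that a rational linear involution preserves $V$, fixes the coordinate $z_I$, and has its other components independent of $z_I$. Then it fixes the linear form $\sum_{i\in I}z_{\{i\}}$. Indeed, it induces an automorphism of $\mathbb Q(\boldsymbol\lambda)$ that fixes $\lambda_I$ and preserves $F_I$. This automorphism fixes the centre, and (P1) follows from (11) and linear independence.

For the second property, let $\varphi^I_z$ be the characteristic polynomial of $X_I$ without its constant term. Its coefficients are polynomials in the coordinates $z_L$ with $L\subsetneq I$. Say that a label $l$ has *type $I$* if $V$ is stable under replacing $z_l$ by any root of $\varphi^I_z(\lambda)=\varphi^I_z(z_l)$. The label $I$ has type $I$, by continuity of roots.

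**(P2)** No outer label $L^+$ has type $I$. To see this, take $z^0$ with its coordinate $L^+$ set to $t$. We could replace $t$ by a root $t'\neq t$ of $\chi_I(\lambda)=\chi_I(t)$. Such a root is transcendental over $\mathbb Q(M)$, which contradicts Lemma 4.2(a).

*Step 4: $J$ is injective.* If $J(k)=J(l)$ with $k\neq l$, then exchanging the coordinates $k$ and $l$ preserves $V_J=V$. There are four possibilities.

- One label is a singleton, say $k=\{i\}$. Choose an inner pair $I\ni i$ with $I\neq l$, and with $j\notin I$ if $l=\{j\}$. This is possible as $m\geq3$, and it contradicts (P1).
- Both labels are inner and not singletons. The induced automorphism exchanges their centres and, by (11), fixes each of them. Linear independence gives $k=l$.
- One label is an inner non-singleton $I$ and the other is outer. Then the outer label has type $I$, contrary to (P2).
- $k=K^+$ and $l=L^+$, where we may assume $K\neq\mathbb N_m$. By (8), $V$ contains the point with $z_k=\lambda_K$ and $z_l=t$ that agrees with $z^0$ elsewhere. After the exchange, Lemma 4.2(a) gives $\lambda_K\in\operatorname{spec}M_L$, which is false.

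Thus the image of $J$ contains all nonempty subsets of $\mathbb N_n$ but one.

*Step 5: pairs.* Suppose that $J(l)$ and $J(l')$ are distinct singletons and that $J(k)$ is their union. Passing to the other eigenvalue of a $2\times2$ submatrix shows that the reflection

$$z_k\mapsto z_l+z_{l'}-z_k\tag{13}$$

preserves $V_J=V$. We claim that $l$ and $l'$ are singletons and that $k=l\cup l'$.

If $k=\{i\}$, then at least three inner non-singletons contain $i$. One of them differs from $l$ and $l'$, which contradicts (P1).

Suppose that $k=K^+$. By (8) and Lemma 4.2(a), the set $\{t\}\cup\operatorname{spec}M_K$ is invariant under $x\mapsto z^0_l+z^0_{l'}-x$. As $t$ is transcendental over $\mathbb Q(M)$, exactly one of $z^0_l,z^0_{l'}$ equals $t$, say $z^0_l$. Thus $l=L^+$ for some $L\neq K$. Every eigenvalue of $M_K$ must then be sent to $t$, so $K=\{i\}$ and $l'=\{i\}$ for some $i$. Choose $j\in\mathbb N_m$ with $\{j\}\neq K,L$, and apply (13) to $z^j$. Its coordinate $k$ becomes $\lambda_L$, contrary to Lemma 4.2(b).

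So $k$ is an inner non-singleton. By (11) and (12), the mean of the $\lambda_{\{i\}}$ over $i\in k$ equals $(\lambda_l+\lambda_{l'})/2$. The claim follows from linear independence.

*Step 6: conclusion.* Since $J$ misses only one subset, Step 5 applies to every singleton in its image. All these singletons therefore come from the $m$ singleton labels, and the missing subset is a singleton. After permuting the indices of $B$, the map $J$ is a permutation of $\mathcal S$ that fixes each $\{i\}$.

We show by induction on $|H|$ that $J$ fixes each inner label $H$. Let $|H|\geq2$ and $k=J^{-1}(H)$. Since $J$ fixes the proper subsets of $H$ and $V_J=V$, the label $k$ has type $H$. It is inner by (P2), and then (11) and (12) give $k=H$.

Hence $J$ permutes the outer labels; write $J(K^+)=(K')^+$. The matrix $\operatorname{diag}(M,t)$ shows that $V=V_J$ contains every point with $z_I=\lambda_I$ for all inner $I$ and $z_{K^+}\in\{t,\lambda_{K'}\}$ for all $K$. For $K=\mathbb N_m$, this includes $z^0$ with its coordinate $K^+$ changed to $\lambda_{K'}$, so Lemma 4.2(a) gives $K'=K$. Once $J(\mathbb N_n)=\mathbb N_n$ is known, the same argument applies to every other $K$. □

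### 4.4 Instances Having Only Large Solutions

*Proof of Theorem 2.1(ii):* Let $\omega=(2,4,\dots,2^m)^T$, so that $\omega\omega^T=[2^{i+j}]$. For $s=1,2,\dots$, consider

$$\begin{pmatrix}\omega\omega^T&s\omega\\ s\omega^T&-s^2\end{pmatrix}.$$

Its Perron root on an inner label $I$ is $W(I)$. On $I^+$, it is the larger root of $(\lambda-W(I))(\lambda+s^2)=s^2W(I)$, which tends to $2W(I)$. Perturb this matrix to a real generic matrix $A^s$ with positive off-diagonal entries, moving each Perron root by less than $1/s$. Let $\lambda^s_k$ be the Perron root of $A^s_k$, and put $\Lambda^s=\{\lambda^s_k:k\in\mathcal S\}$. Then $A^s$ solves the IECP for $\Lambda^s$, and $\Lambda^s\to\Lambda^*$.

Suppose that a subsequence has bounded solutions $B^s$. By (1) and Theorem 4.1, we can permute indices so that $\lambda^s_k$ is an eigenvalue of $B^s_k$ for every $k$. An accumulation point $B$ then satisfies

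$$W(I)\in\operatorname{spec}B_I,\qquad 2W(I)\in\operatorname{spec}B_{I^+}\qquad(\emptyset\neq I\subseteq\mathbb N_3).$$

The first condition shows that $B_{\mathbb N_3}$ has diagonal entries $d_i=4^i$ and that its larger principal minors vanish. In the notation of Section 3, $c_{ij}=d_id_j$ and $\tau+\tau'=2d_1d_2d_3$. By (2), $\tau=\tau'=d_1d_2d_3$. It follows that $b_{ij}=b_{i1}b_{1j}/b_{11}$ for $i,j\leq3$. So $B_{\mathbb N_3}$ has rank one, and its bordering $B_{\{1,2,3,n\}}$ is singular.

For $I\subseteq\mathbb N_3$, let $e_r(I)$ be the sum of the principal minors of order $r$ of $B_{I\cup\{n\}}$. The second condition now gives

$$8W(I)^3-4e_1(I)W(I)^2+2e_2(I)W(I)-e_3(I)=0,$$

and this also holds trivially for $I=\emptyset$. Here $e_1(I)=W(I)+b_{nn}$. Only minors containing the index $n$ contribute to $e_2$ and $e_3$, so these have degrees at most one and two in the indicator vector of $I$. The left side is thus $4W(I)^3$ plus a polynomial of degree at most two in that vector. Summing over $I\subseteq\mathbb N_3$ with signs $(-1)^{3-|I|}$ leaves $24\,d_1d_2d_3=0$, which is false. Hence $\theta_n(\Lambda^s)\to\infty$. □

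**Remark 4.1** For a rational $\theta$, the solvable instances of a given cardinality with $\theta_n(\Lambda)>\theta$ form a semialgebraic set defined over $\mathbb Q$, by the Tarski–Seidenberg theorem. Real algebraic points are dense in such a set. Hence the sets $\Lambda^s$ of Theorem 2.1(ii) can be chosen to consist of algebraic numbers.

## 5 Consequences for the Enumerative Method

The method of [9] imposes $|a_{ij}|\leq\delta\max_k|\lambda_k|$. With zero tolerances, it either stops with a solution, stops and reports that there is none, or generates accumulation points that are solutions [9, Theorem 3.1]. Any solution that it produces lies in the imposed box. Theorem 2.1 therefore has the following consequence.

**Corollary 5.1**

(i) *For $n\leq3$, the box with $\delta=n$ contains a solution of every solvable instance. This fails for each $\delta<n$.*

(ii) *For $n\geq4$, let the bound on the entries be any function of the data that is bounded near $\Lambda^*$. Then there are solvable instances with $2^n-2$ values and no solution in the box.*

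Part (ii) covers every fixed $\delta$, and also every continuous function of the largest modulus and the smallest gap of the data. On these instances, the only remaining outcome of the method is an incorrect report that no solution exists. In order four, fourteen prescribed values suffice.

**Remark 5.1** Enlarging the box has a cost, because of the familiar pseudospectra of Jordan blocks [16]. Let $n\geq2$ and $\delta\geq1$, and let $A$ have $-1$ on the diagonal, $\delta$ on the superdiagonal, and zeros elsewhere. For $\lambda\in[-1,1]$, put $q=(\lambda+1)/\delta$, and let $x\geq0$ be the multiple of $(1,q,\dots,q^{n-1})$ with sum one. Then $\|Ax-\lambda x\|\leq2^n\delta^{1-n}$. For large $\delta$, this single matrix, with $w=0$, meets any fixed residual tolerance for all data in $[-1,1]$, whether or not they are solvable.

## 6 Conclusions

We have determined the best constant that bounds the smallest solution of an unstructured IECP in terms of its data. The constant $\delta=n$ proposed in [9] is valid and optimal up to order three. From order four on, there is no finite constant, even for data that stay well separated.

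Several questions remain open. We have not decided whether the limit instance $\Lambda^*$ is itself solvable, or whether arbitrarily large solutions can be forced by rational data. The least number of prescribed values for which a uniform bound fails lies between $n(n+1)/2+1$ and $2^n-2$ for $n\geq4$, and its exact value is unknown. Finally, the best constants for the problems restricted to non-negative or to symmetric matrices are not determined here.
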